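# Learning Unions of Rectangles with the Optimal Number of Queries and Almost Linear Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of unions of $k$ rectangles over $\{0,\ldots,n-1\}^d$, for fixed $d$, from equivalence queries whose hypotheses are again unions of rectangles. Chen and Homer used $O((k\log n)^{d+1}\log n)$ queries and hypotheses with $O((k\log n)^d)$ rectangles. Maass and Warmuth reached the optimal $O(k\log n)$ queries, but with threshold hypotheses and a running time whose degree in $k$ grows with $d$. We prove three results. (1) For every $\delta>0$, $O(k\log n)$ queries suffice with hypotheses of $O(k^{1+\delta})$ rectangles and total time $k^{1+\delta}\,\mathrm{poly}(\log n)$. (2) For $d\ge6$ this hypothesis size is best possible: when $n=k^2$, no learner makes $O(k\log n)$ queries with $k^{1+o(1)}$ rectangles, whatever its running time. (3) When $\log n\ge\log^dk$ and time is not counted, $O(k\log^{2d-2}k)$ rectangles suffice for the optimal number of queries.

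## 1 Introduction

A learner that uses only equivalence queries has no control over the examples it sees. It must choose hypotheses for which every counterexample is informative, and such hypotheses may be far more complicated than the target. We ask how complicated they must be when the target is a union of rectangles and the number of queries is to be optimal.

For integers $i,j$, write $[i,j]=\{i,\ldots,j\}$. A *rectangle* in $[0,n-1]^d$ is a product of $d$ such intervals, and $U_kBOX_n^d$ is the class of unions of at most $k$ rectangles. The *size* of a hypothesis is the number of rectangles used to write it. Throughout, $d\ge2$ is fixed and $k,n\ge2$.

Chen and Homer [CH, Theorem 6.1] proved by a bounded injury argument that $U_kBOX_n^d$ is learnable from equivalence queries in polynomial time. Their algorithm makes $O((k\log n)^{d+1}\log n)$ queries of size $O((k\log n)^d)$. Other polynomial time algorithms are due to Bshouty, Goldberg, Goldman and Mathias [BGGM] and to Beimel and Kushilevitz [BK]. Hypotheses of size $O(k\log k)$ are obtained in [BGGM] with the help of membership queries.

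The best earlier query bound is that of Maass and Warmuth [MW]. They simulate Littlestone's Winnow [L] with one variable for each rectangle and make $O(k\log n)$ queries, which is optimal up to a constant factor. Their hypothesis is a threshold function of rectangles. It is constant on the cells of the grid drawn through the counterexamples, so it can be rewritten as a union of $O((k\log n)^d)$ rectangles. We know of no smaller size obtained for a learner with the optimal number of queries.

For general classes, Hanneke, Livni and Moran [HLM] attain the optimal order of queries with sparse majority votes of concepts. A majority of unions, however, need not be a small union. Lower bounds for restricted hypotheses go back to Angluin [Ab]. For DNF formulas [Ab, HKSS] they rely on a growing dimension.

Our main result is Theorem 5.1. For every $\delta>0$, it gives a deterministic learner with

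$$O(k\log n)\text{ queries},\qquad \text{size }O(k^{1+\delta}),\qquad \text{total time }k^{1+\delta}\,\mathrm{poly}(\log n).$$

Thus the dimension disappears from the exponent of $k$ in all three bounds of [CH], the number of queries is optimal, and the size no longer depends on $n$. The constants, and the degree of the polynomial in $\log n$, depend on $d$ and $\delta$. Sections 3 to 5 contain the proof.

In Section 6 we show that smaller hypotheses cost only an additive number of queries, independent of $n$. In particular, size $O(k\log^{2d-2}k)$ allows $O(k\log n+k\log^dk)$ queries. We do not claim polynomial time for this algorithm.

In Section 7 we show that an additive cost cannot be avoided. For $d\ge6$, $n\ge k^2$ and large constant $h$, size $k^{1+1/h}$ forces $\Omega(k\log k\cdot h^{d-5}/\log^3h)$ queries. Hence, for $d\ge6$ and $n=k^2$, the optimal order of queries is attainable exactly when the size is $k^{1+\Omega(1)}$. For $3\le d\le5$ we prove a weaker bound, which excludes size $k\,\mathrm{poly}(\log k)$. The exact threshold for $2\le d\le5$ remains open.

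## 2 The Learning Model

We use Angluin's model [Aa]. A deterministic learner knows $k$, $n$ and $d$, and proposes hypotheses $H$ until one equals the target $C$. Each wrong hypothesis is answered by a counterexample (CE) chosen by the environment. It is a *PCE* if it lies in $C-H$ and an *NCE* if it lies in $H-C$. The hypothesis is a list of rectangles which the learner edits between queries. The running time includes these edits, but the learner does not recopy the list for each query.

A first query with $H=\emptyset$ disposes of the empty target. We may therefore write $C=C_1\cup\cdots\cup C_k$ with nonempty rectangles $C_i$, repetitions allowed. We write $\log$ for the binary logarithm. Implied constants may depend on $d$, and in Section 5 also on $\delta$.

For $n\ge k^2$, every learner needs $\Omega(k\log n)$ queries, whatever its hypotheses. To see this well-known fact, divide one line of the domain into $k$ segments, and let the target contain an unknown initial part of each. The environment can then force $k$ independent binary searches among $\lfloor n/k\rfloor$ positions.

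A *grid* is a partition of each axis into intervals, called *slabs*. A *cell* is a product of $d$ slabs. We regard slabs as delimited by *walls* at half-integer positions, including $-\frac12$ and $n-\frac12$. A side $[a,a']$ of a rectangle has *ends* at $a-\frac12$ and $a'+\frac12$. An end is *in* a slab of its axis if it lies strictly between the two walls of that slab, and we then say that the rectangle *cuts* the slab.

The *core* of a rectangle $B$ is the union of the cells contained in $B$. It is a rectangle, possibly empty. The following is immediate.

**Property 2.1.** *If $x\in B$ and $x$ is not in the core of $B$, then $B$ cuts one of the $d$ slabs containing the coordinates of $x$.*

## 3 From Weights to Rectangles

Winnow predicts "positive" wherever the rectangles through a point have total weight above a threshold. This region can be complicated. A learner, however, needs only to include the heavy points and exclude the very light ones. The next lemma turns this freedom into a small hypothesis. Its proof uses the range trees of large degree of Bentley and Maurer [BM], and its statement is close in spirit to the Mnets of Mustafa and Ray [MR].

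For an integer $h\ge1$, put
$$\varepsilon_h=\frac1{4(h+1)^{d-1}}.$$

**Lemma 3.1.** *Consider a finite family of subsets of $[0,n-1]^d$. Each member $A$ has a weight $\mu(A)\ge0$ and is given as a union of $r(A)$ rectangles. Suppose $\sum_A\mu(A)r(A)\le m$, where $m\ge1$, and let $b$ be a positive integer with $b^h\ge5dm$. Let $f(x)$ be the total weight of the members containing $x$. Then there is a union $H$ of at most $(2bh)^{d-1}m/\varepsilon_h$ rectangles such that*
$$\{x: f(x)\ge1\}\subseteq H\subseteq\{x: f(x)\ge\varepsilon_h\}.$$

**Proof.** Write $\varepsilon=\varepsilon_h$. Give every end of every rectangle of $A$ the weight $\mu(A)$. The ends on one axis weigh at most $2m$ in total.

Scan each axis from left to right, making each slab as long as possible subject to the ends in it weighing at most $1/(2d)$. Every slab except the last carries, together with its right wall, weight more than $1/(2d)$. So each axis has at most $4dm+1\le b^h$ slabs. Replace every rectangle by its core, and let $f'$ be the resulting weight function. By Property 2.1,
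$$f-\tfrac12\le f'\le f.$$

On each of the first $d-1$ axes, number the slabs from $0$. A *block* is the union of the slabs numbered $tb^i,\ldots,(t+1)b^i-1$, for some $t\ge 0$ and $i\in[0,h]$. A coordinate lies in at most $h+1$ blocks, and any union of consecutive slabs is a union of at most $2bh$ blocks.

A *column* is a product of $d-1$ blocks, one from each of these axes. Split each core into at most $(2bh)^{d-1}$ *pieces* $\nu\times I$, where $\nu$ is a column and $I$ is an interval. Each piece inherits the weight of its member. Let $f_\nu(y)$ be the total weight of the members that have a piece $\nu\times I$ with $y\in I$. For $x=(x',y)$,
$$\max_{\nu\ni x'}f_\nu(y)\le f'(x)\le\sum_{\nu\ni x'}f_\nu(y).$$

Let $H$ be the union of all $\nu\times J$ such that $J$ is a maximal interval on which $f_\nu\ge\varepsilon$, and $f_\nu(y)\ge2\varepsilon$ for some $y\in J$. Then $f\ge\varepsilon$ on $H$. If $f(x)\ge1$, then $f'(x)\ge\frac12$, so one of the at most $(h+1)^{d-1}$ columns containing $x'$ has $f_\nu(y)\ge2\varepsilon$. Hence $x\in H$.

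It remains to count. Let $J=[a,a']$ and $y$ be as in the definition of $H$. Since $f_\nu(a-1)<\varepsilon$, where $f_\nu(-1)=0$, the pieces $\nu\times I$ for which $I$ begins in $[a,y]$ weigh more than $\varepsilon$. Different pairs $(\nu,J)$ account for different pieces, and all pieces together weigh at most $(2bh)^{d-1}m$. □

## 4 Small Hypotheses in Polynomial Time

**Theorem 4.1.** *Let $1\le h\le\lceil\log(10dk)\rceil$ and $b=\lceil(10dk)^{1/h}\rceil$. There is an algorithm that learns $U_kBOX_n^d$ with $O(h^{d-1}k\log n)$ queries of size $O(k(bh^2)^{d-1})$, in time $\mathrm{poly}(k,\log n)$.*

**Proof.** We combine Lemma 3.1 with a normalized form of Winnow. Each nonempty rectangle $B$ has a weight $w(B)$, and $Z$ denotes the sum of the weights.

**Learning Algorithm ROUND**

*Stage 0.* Set every weight to $1$.

*Each later stage.* Apply Lemma 3.1 to the nonempty rectangles, with $\mu=2kw/Z$ and $m=2k$. Query the resulting $H$. On a PCE $x$, double the weight of every rectangle containing $x$. On an NCE $x$, set those weights to $0$.

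The size bound is that of Lemma 3.1.

**Claim 4.2.** *ROUND receives at most $4dk\ln n/\varepsilon_h$ CE's.*

**Proof.** Let $\Psi=\prod_{i=1}^k(w(C_i)/Z)$. Initially $\Psi\ge n^{-2dk}$, and always $\Psi\le1$.

At a PCE $x$ we have $f(x)<1$, so $Z$ grows by a factor less than $1+1/(2k)$. Some $w(C_i)$ doubles. Thus $\Psi$ grows by a factor at least $2e^{-1/2}>e^{1/8}\ge e^{\varepsilon_h/2}$.

At an NCE $x$ we have $f(x)\ge\varepsilon_h$, so $Z$ is multiplied by at most $1-\varepsilon_h/(2k)$. No $w(C_i)$ changes. Again $\Psi$ grows by a factor at least $e^{\varepsilon_h/2}$. □

The weights are kept implicitly, by the method of [MW]. After $q$ CE's, divide each axis into at most $2q+1$ intervals: the coordinates of the CE's and the gaps around them. The weight of a rectangle depends only on which of these intervals contain its $2d$ endpoints.

Consequently we can compute the total weight of the rectangles whose endpoints lie in any $2d$ prescribed intervals. It is a sum of at most $(2q+1)^{2d}$ terms. Each term is a weight times $d$ factors, and each factor counts the pairs $a\le a'$ from two given intervals. All these numbers have $O(q+\log n)$ bits.

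Such sums give $Z$, and they give the slabs of Lemma 3.1 by binary search. They also give the total weight of the rectangles with any prescribed nonempty core, since prescribing the core confines each endpoint to an interval. There are at most $(10dk)^{2d}$ such cores, and the rest of the construction can be carried out on them explicitly. □

## 5 Almost Linear Time

**Theorem 5.1.** *For every fixed $d$ and $\delta>0$, there is an algorithm that learns $U_kBOX_n^d$ with $O(k\log n)$ equivalence queries. Its hypotheses are unions of $O(k^{1+\delta})$ rectangles, and its total running time is $k^{1+\delta}\,\mathrm{poly}(\log n)$.*

**Proof.** Let $h=2+\lceil20d/\delta\rceil$ and $b=\lceil k^{1/(h-2)}\rceil$. If $k$ is bounded by a constant, Theorem 4.1 already gives the result. If $k$ is large and $\log n>b$, then $k\le(\log n)^{h-2}$. In that case ROUND with parameter $h$ has size $O(k^{1+\delta})$ and runs in time $\mathrm{poly}(\log n)$. So assume that $k$ is large and $\log n\le b$.

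We run many small copies of Winnow on a hierarchy of grids. As in [CH], refining a grid can undo earlier work, and we bound the number of these injuries.

On each axis fix a tree of intervals. Its root is $[0,n-1]$ and its leaves are the single points. Every other node is divided as evenly as possible into at most $b$ children. The depth is at most $\Lambda=\lceil\log_bn\rceil\le b$.

The *count* of a node is the number of PCE's so far whose coordinate on that axis lies in the node. For $i\in[0,h]$, the *$i$-slabs* are the maximal nodes among those that are leaves or have count less than $b^i$. They partition the axis, they refine the $(i+1)$-slabs, and they are only ever subdivided as time passes.

Put $m=\min(b^3,n)$. An $i$-slab $S$ with $i\ge1$ contains at most $m$ of the $(i-1)$-slabs. Indeed, unless $S$ is itself an $(i-1)$-slab, each of them is a child of a node inside $S$ with count at least $b^{i-1}$. There are fewer than $b$ such nodes at each depth, which gives at most $b^2\Lambda$ children.

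A *region* $R$ specifies, for each axis $j$, a level $i_j\in[1,h]$ and a node $S_j$. It *contains* the points of $\prod_jS_j$. It is *current* if each $S_j$ is an $i_j$-slab. Every point lies in exactly $h^d$ current regions.

The *features* of a current region are the nonempty rectangles whose $j$-th side is a union of consecutive $(i_j-1)$-slabs inside $S_j$, for every $j$. While a region is current its set of features only grows, and it has at most $\theta=m^{2d}$ members. A region that ceases to be current keeps its features and never becomes current again.

Each feature $B$ of $R$ has a weight $w_R(B)$, initially $0$. Define
$$H_R=\Big\{x:\sum_{B\ni x}w_R(B)\ge\theta\Big\}.$$
The features of $R$ are unions of cells of a common grid with at most $m^d$ cells, so $H_R$ is a union of at most $m^d$ rectangles.

**Learning Algorithm LOCAL**

*Each stage.* Query $H=\bigcup_RH_R$.

*Case (i): a PCE $x$.* In each current region $R$ containing $x$, *promote* every feature $B\ni x$ by replacing $w_R(B)$ with $2w_R(B)+1$. Then update the counts.

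*Case (ii): an NCE $x$.* Set $w_R(B)=0$ for every region $R$ and every feature $B\ni x$.

**Claim 5.2.** *LOCAL receives $O(k\log n)$ PCE's.*

**Proof.** Consider at first only the initial $b^h$ PCE's. When each of these arrives, the root is the only $h$-slab on each axis.

Fix a target rectangle $C_t$. Let $[a,a']$ be its side on axis $j$, and let $I_i$ be the union of the $i$-slabs contained in $[a,a']$. A *segment* on axis $j$ is a triple $(i,S,S\cap I_{i-1})$, where $i\in[1,h]$, $S$ is an $i$-slab containing $a$ or $a'$, and $S\cap I_{i-1}\ne\emptyset$. There are at most $2h$ segments on each axis. Choosing one on every axis gives a current region together with one of its features. Call these at most $(2h)^d$ pairs the *parts* of $C_t$.

Say that $C_t$ is *injured* when, on some axis, a slab of level less than $h$ containing $a$ or $a'$ is subdivided. Each injury moves one of $2dh$ slabs down its tree, so there are at most $2dh\Lambda$ injuries. The interval $I_i$ is determined by the $i$-slabs containing $a$ and $a'$. Hence the parts do not change between injuries.

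We show that a PCE $x\in C_t$ injures $C_t$ or promotes one of its parts. Suppose that $x_j\notin I_0$ on some axis. The $0$-slab of $x_j$ then contains $a$ or $a'$ and is not a leaf. Its count becomes positive, so it is subdivided, and $C_t$ is injured.

Otherwise, on each axis take the least $i\ge1$ for which the $i$-slab $S$ of $x_j$ contains $a$ or $a'$. It exists because the $h$-slab is the root. If $i=1$, then $x_j\in I_{i-1}$ by assumption. If $i>1$, the $(i-1)$-slab of $x_j$ contains neither $a$ nor $a'$, so it lies in $[a,a']$, and again $x_j\in I_{i-1}$. Thus $x$ lies in a part, and this part is promoted.

A part lies inside $C$, so its weight is never reset. It is promoted only while its weight is less than $\theta$, because a PCE lies outside every $H_R$. Hence it is promoted at most $\log\theta+1$ times. The number of PCE's under consideration is therefore at most
$$k(2dh\Lambda+1)\big((2h)^d(\log\theta+1)+1\big)=O(k\Lambda\log m).$$

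If $n\ge b$, then $\Lambda\le2\log n/\log b$ and $\log m\le3\log b$. If $n<b$, then $\Lambda=1$ and $m\le n$. In both cases the bound is $O(k\log n)$. This is $O(kb)$, which for large $k$ is less than $kb^2\le b^h$. So the number of PCE's never reaches $b^h$, and the bound covers them all. □

**Claim 5.3.** *The number of NCE's is at most $2h^d$ times the number of PCE's.*

**Proof.** A PCE adds less than $2\theta$ to the total weight in each of $h^d$ regions. An NCE lies in some $H_R$, so it removes weight at least $\theta$. The total weight starts at $0$ and is never negative. □

The query bound follows. Only $O(k\log n)$ regions ever have a nonzero weight, so the size is $O(km^d\log n)=O(kb^{3d+1})=O(k^{1+\delta})$.

We store only these regions and the nonzero counts, in balanced search trees. A point lies in at most $(h(\Lambda+1))^d=O(b^d)$ regions. Updating one region and its rectangles in the hypothesis takes $O(\theta m^d)=O(b^{9d})$ operations, each costing $\mathrm{poly}(\log k,\log n)$. As $b^{10d}=O(k^{\delta/2})$, the time bound follows. □

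## 6 Smaller Hypotheses over Large Domains

For nonconstant $h$, Theorem 4.1 pays a factor $h^{d-1}$ on all $O(k\log n)$ bits of the target. We now show that it suffices to pay this factor on the $O(k\log k)$ bits that describe the order of the endpoints.

**Theorem 6.1.** *Let $h\ge1$ and $b=\lceil(40dk)^{1/h}\rceil$. The class $U_kBOX_n^d$ is learnable with*
$$O(k\log n+h^{d-1}k\log k)$$
*queries of size $O(k(bh^2)^{d-1})$.*

Taking $h=\lceil\log(40dk)\rceil$ gives the following.

**Corollary 6.2.** *The class $U_kBOX_n^d$ is learnable with $O(k\log n+k\log^dk)$ queries of size $O(k\log^{2d-2}k)$.*

**Proof of Theorem 6.1.** Let $\varepsilon=\varepsilon_h$ and $K=64d^2\ln(2k+1)/\varepsilon$. The learner keeps a grid, initially with one slab on each axis, and runs two procedures. The *boundary procedure* is responsible for the points of $C$ outside the cores of the $C_i$. The *core procedure* is responsible for the cores. Every CE is given to both.

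*The boundary procedure* keeps a weight $w(B)$ for each nonempty rectangle, initially $n^{-2d}$. The *load* of a slab is the total weight of the ends in it, each end having the weight of its rectangle. All loads will be at most $K$ when a query is made.

For a slab $S$, let $f_S(x)$ be the weight of the rectangles that cut $S$ and contain $x$. If $S$ has load $\lambda<1$, put $H_S=\emptyset$. Otherwise apply Lemma 3.1 to the rectangles cutting $S$, with the parameters $m,h,b$ of that lemma set to $\lambda$, $d$ and $\lceil(5dK)^{1/d}\rceil$. In both cases $H_S$ has size $O(K\lambda)$, and
$$\{f_S\ge1\}\subseteq H_S\subseteq\{f_S\ge\varepsilon_d\}.$$

*The core procedure* is a form of weighted majority [LW]. It keeps a probability distribution $\pi$, initially uniform, on *descriptions*. A description consists of numbers $\alpha_{ij},\beta_{ij}\in[1,2k]$, for $i\in[1,k]$ and $j\in[1,d]$, and of a nondecreasing function $r_j$ from the walls of each axis $j$ to $[0,2k]$. It represents a union of $k$ rectangles. The $j$-th side of the $i$-th rectangle is the union of the slabs whose walls $u<v$ satisfy
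$$r_j(u)\ge\alpha_{ij}\quad\text{and}\quad r_j(v)<\beta_{ij}.$$
This union is an interval because $r_j$ is monotone. Initially there are at most $(2k+1)^{4dk}$ descriptions.

The *true description* is defined as follows. Let $[a_{ij},a'_{ij}]$ be the sides of $C_i$. For each $j$, sort the $2k$ integers $a_{ij}-1$ and $a'_{ij}+1$, and let $\alpha_{ij}$ and $\beta_{ij}$ be their positions. Let $r_j(u)$ be the number of them that are less than $u$. The displayed condition then says that $a_{ij}-1<u$ and $v<a'_{ij}+1$. So the true description represents the union of the current cores of the $C_i$.

Let $g(x)$ be the $\pi$-probability that the represented set contains $x$. Lemma 3.1, with $\mu=8\pi$ and $m=8k$, gives $H_0$ with
$$\{g\ge1/8\}\subseteq H_0\subseteq\{g\ge\varepsilon/8\}.$$

**Learning Algorithm SPLIT**

*Each stage.* Query $H=H_0\cup\bigcup_SH_S$.

*Case (i): a PCE $x$.* Do the following in order.

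1. Double $w(B)$ for every $B\ni x$ that cuts at least one of the $d$ slabs of $x$. Then multiply all weights $w$ by $2^{-1/(4k)}$.
2. Multiply by $1+\varepsilon$ the probability of each description whose set contains $x$, and normalize.
3. While some slab has load greater than $K$, put a new wall at a weighted median of the ends in it. Each of the two new slabs has at most half the load. For each new wall, divide the probability of every description equally among its extensions to that wall. There are between $1$ and $2k+1$ extensions.

*Case (ii): an NCE $x$.* Set $w(B)=0$ for all $B\ni x$. Give probability $0$ to every description whose set contains $x$, and normalize.

Fix the end of any stage. Let $P$ be the number of PCE's so far. Let $P_0$ count those that lay in the core of some $C_i$ on arrival, and put $P_1=P-P_0$. Let $N_0$ count the NCE's that lay in $H_0$, and $N_1$ the other NCE's. Let $L$ be the number of new walls.

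**Claim 6.3.** *The total weight $\sum_Bw(B)$ is at most $6dk$. Moreover,*
$$N_1\le(1+dP)/\varepsilon_d,\qquad L\le4d^2P/K,\qquad P_1\le3dk\log n+P/4.$$

**Proof.** At a PCE $x$ we have $f_S(x)<1$ for each of the $d$ slabs of $x$. So the doubling adds weight less than $d$, and only weights less than $1$ are doubled. Since $2^{1/(4k)}\ge1+1/(6k)$, the bound $6dk$ is preserved. The initial total weight is at most $1$, and each NCE counted by $N_1$ removes at least $\varepsilon_d$. This bounds $N_1$.

Consider $\Phi=\sum_S\max(0,\mathrm{load}(S)-K/2)$, which is initially $0$. A doubling raises $\Phi$ by at most $2d^2$, and nothing else raises it. Each new wall lowers it by at least $K/2$. This bounds $L$.

By Property 2.1, each PCE counted by $P_1$ doubles some $w(C_i)$. These weights are never reset, and they stay below $2$. Hence
$$n^{-2dk}\,2^{P_1-P/4}\le\prod_iw(C_i)\le2^k,$$
which bounds $P_1$. □

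**Claim 6.4.** *Put $\Delta=32dk\ln(2k+1)/\varepsilon$. Then $4P_0+N_0\le3P/2+\Delta$.*

**Proof.** Follow the natural logarithm of the probability of the true description. It starts at no less than $-4dk\ln(2k+1)$, and each new wall lowers it by at most $\ln(2k+1)$.

At a PCE we have $g(x)<1/8$, so normalization lowers it by at most $\varepsilon/8$. A PCE counted by $P_0$ also raises it by $\ln(1+\varepsilon)\ge\varepsilon/2$. No NCE lowers it, because the cores lie in $C$. An NCE in $H_0$ raises it by at least $\varepsilon/8$. Therefore
$$\frac\varepsilon2P_0+\frac\varepsilon8N_0\le\frac\varepsilon8P+(4dk+L)\ln(2k+1).$$
Multiply by $8/\varepsilon$. By Claim 6.3 and the choice of $K$, we have $(8/\varepsilon)L\ln(2k+1)\le P/2$. □

The two claims give
$$P=P_0+P_1\le\tfrac58P+\tfrac14\Delta+3dk\log n.$$
Hence $P$, $N_0$ and $N_1$ are all $O(k\log n+\Delta)$, and $\Delta=O(h^{d-1}k\log k)$.

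The loads sum to at most $12d^2k$, so the sets $H_S$ have total size $O(Kk)=O(kh^{d-1}\log k)$. Since $bh\ge\log k$, this is within the bound $O(k(bh^2)^{d-1})$ that Lemma 3.1 gives for $H_0$. □

## 7 How Many Rectangles Are Necessary

**Theorem 7.1.** *For every $d\ge2$ there are constants $c,h_0>0$ with the following property. Let $h\ge h_0$, $k^{1/h}\ge h^d$ and $n\ge k^2$. Suppose a learner for $U_kBOX_n^d$ uses hypotheses of size at most $k^{1+1/h}$. Then, in the worst case, it receives*

*(i) at least $c\,k\,h^{d-1}/\log^2h$ CE's;*

*(ii) at least $c\,k\log k\cdot h^{d-5}/\log^3h$ CE's, if $d\ge6$.*

**Corollary 7.2.** *Let $d\ge6$ and $n=k^2$. Hypotheses of size $s(k)$ allow $O(k\log n)$ queries for all large $k$ if and only if, for some $\delta>0$, $s(k)\ge k^{1+\delta}$ for all large $k$.*

**Proof of Corollary 7.2.** Sufficiency is Theorem 5.1, applied with $\delta/2$. Conversely, suppose that $Ak\log k$ queries suffice. Choose a constant $h\ge h_0$ with $c\,h^{d-5}/\log^3h>A$. Part (ii) gives $s(k)>k^{1+1/h}$ for all large $k$. □

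Part (i), with $h=\Theta(\log k/\log\log k)$, shows that size $k\,\mathrm{poly}(\log k)$ requires $k(\log k)^{d-1-o(1)}$ queries. So the additive term of Corollary 6.2 is within a factor $(\log k)^{1+o(1)}$ of optimal for $d\ge3$.

We need three lemmas. The first gives a point set with many different covers by rectangles. The second lets the environment conceal which cover it uses. The third lets each target rectangle take part in many such games.

The points in the first lemma form a net of Faure [F], with gaps inserted between the digits. Point sets with similar incidences underlie Chazelle's lower bound for range reporting [C]; see also Chan and Har-Peled [CHP].

**Lemma 7.3.** *Let $e\ge2$ and $r,J\ge1$ be integers, and let $p\ge e$ be prime. Put $D=\binom{r+e-1}{e-1}$ and $\kappa=Jp^r$. In $[0,2J(2p)^{r+1}-1]^e$ there are a set $X$ of $p\kappa$ points and $D\kappa$ rectangles, called lines, with these properties.*

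*(a) Every line contains $p$ points of $X$, and every point of $X$ lies in $D$ lines.*

*(b) Any rectangle containing distinct points $x,x'\in X$ contains a point $z$ that lies in at most one line. If there is such a line, it contains $x$ and $x'$.*

**Proof.** First let $J=1$. There is one point for each polynomial $g$ of degree at most $r$ over $\mathbb F_p$. For $j\in[1,e]$, write $g(\xi)=\sum_{i=0}^rc_{ij}(\xi-j)^i$ with $c_{ij}\in[0,p-1]$. The $j$-th coordinate of the point has digits $2c_{0j},\ldots,2c_{rj}$ in base $2p$, most significant first.

A *shape* is a vector $l$ of $e$ nonnegative integers with sum $r$. There are $D$ shapes. A line of shape $l$ is obtained by prescribing even values for the first $l_j$ digits of coordinate $j$, for every $j$. By the Chinese remainder theorem, this amounts to prescribing $g$ modulo $\prod_j(\xi-j)^{l_j}$, a polynomial of degree $r$. So the $p^r$ lines of one shape partition $X$ into sets of $p$ points. This proves (a).

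Let $x,x'$ come from $g\ne g'$, and let $v_j$ be the multiplicity of $j$ as a root of $g-g'$. Then $\sum_jv_j\le r$. The coordinates $x_j$ and $x'_j$ share their first $v_j$ digits and differ in the next one. Let $z_j$ consist of the shared digits, then an odd digit between the two differing digits, then zeros. Thus $z_j$ lies between $x_j$ and $x_j'$.

A line of shape $l$ can contain $z$ only if $l_j\le v_j$ for all $j$, and this forces $l=v$. The line is then determined by the shared digits, so it contains $x$ and $x'$. This proves (b).

For general $J$, take $J$ copies translated along the first axis by multiples of $2(2p)^{r+1}$. If $x$ and $x'$ are in different copies, choose $z$ in a gap between copies, where there is no line. □

The next proof uses exponential weights, as in online set cover [AAABN].

**Lemma 7.4.** *In Lemma 7.3, let $D\ge100$ and $q=\lfloor D\kappa/(32\ln D)\rfloor$. Suppose that at most $D\kappa/16$ lines are forbidden. There is a strategy that answers up to $q$ successive hypotheses, each of size less than $p\kappa/2$, with CE's. Whenever it is stopped, it can choose at most $16\kappa\ln D$ lines, none forbidden, whose union is consistent with all its answers.*

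**Proof.** Each line is *open*, *accepted* or *rejected*. Initially the forbidden lines are rejected and the others are open. A point of $X$ is *good* if it lies in no accepted line and in at most $D/2$ rejected lines. A *move* either *declares* a good point not yet declared, or rejects an open line.

Put $\eta=8\ln D/D\le1$. A declared point in no accepted line has weight $(1+\eta)^t$, where $t$ lines through it have been rejected since its declaration. All other points have weight $0$. After each move, while some open line contains total weight at least $D$, accept such a line.

A declaration adds weight $1$, and a rejection adds at most $\eta D=8\ln D$. An acceptance removes at least $D$. Hence
$$\text{after $M$ moves, at most } 8M\ln D/D\text{ lines are accepted.}\tag{$*$}$$

During the first $q$ moves, the accepted lines therefore number at most $\kappa/4$ and cover at most $p\kappa/4$ points of $X$. At most $D\kappa/16+q\le D\kappa/8$ lines are rejected, so at most $p\kappa/4$ points lie in more than $D/2$ rejected lines. Thus at least $p\kappa/2$ points are good.

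If the hypothesis misses a good point, return that point as a PCE, and declare it if it is not yet declared. Otherwise some rectangle of the hypothesis contains two good points. Return the point $z$ of Lemma 7.3(b) as an NCE. The line through $z$, if any, contains good points and so is not accepted. Reject it if it is open. Each answer uses at most one move.

When stopped, reject the remaining open lines one at a time, still applying the acceptance rule after each move. Then choose the accepted lines. There are at most $2D\kappa$ moves in all, so $(*)$ gives at most $16\kappa\ln D$ chosen lines. None is forbidden, and none contains an NCE.

Finally, a PCE lay in at most $D/2$ rejected lines when it was declared. Suppose that $\lceil D/4\rceil$ more lines through it are rejected before any is accepted. Its weight is then at least $\exp(\eta D/8)=D$, and it still lies in an open line. The acceptance rule therefore continues until the point is covered. Since no line is open at the end, every PCE lies in a chosen line. □

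The last lemma is a version, for large alphabets and sparse subsets, of a construction of Pach and Tardos [PT]. Csikós, Kupavskii and Mustafa [CKM] used a related construction, and the same lifting of intervals to points, to bound the VC dimension of $k$-fold unions.

Let $F,T\ge1$ be integers, $\Sigma=[0,2F-1]$ and $W=(2F)^T$. Letters less than $F$ are *low*. Identify $\Sigma^T$ with $[0,W-1]$ in lexicographic order. The words of $\Sigma^T$ with a given prefix $u$ form an interval $[\alpha(u),\beta(u)]$.

A *site* of *level* $t\in[1,T]$ is a pair $(u,v)\in\Sigma^{T+1-t}\times\Sigma^t$ in which both words end in a low letter. We identify it with the point $(\alpha(u),\beta(u),\alpha(v),\beta(v))$. For $\rho,\sigma\in\Sigma^T$, the rectangle
$$Q(\rho,\sigma)=[0,\rho]\times[\rho,W-1]\times[0,\sigma]\times[\sigma,W-1]$$
contains $(u,v)$ exactly when $u$ is a prefix of $\rho$ and $v$ is a prefix of $\sigma$. Two distinct sites of one level are *rivals* if they differ only in the last letter of $u$, or only in the last letter of $v$. A site has fewer than $2F$ rivals.

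**Lemma 7.5.** *(a) If a set $Y$ of sites contains no two rivals, then some union of $W$ rectangles $Q(\rho,\sigma)$ contains all sites of $Y$ and no other site.*

*(b) Any rectangle containing two sites of the same level contains a point that lies in no $Q(\rho,\sigma)$.*

**Proof.** (a) Fix $t$, $u'\in\Sigma^{T-t}$ and $v'\in\Sigma^{t-1}$. The pairs $(i,j)$ with $(u'i,v'j)\in Y$ form a partial injection $i\mapsto j$ on the low letters. Send every other low letter $i$ to $i+F$, and extend the result to a permutation $\tau_{u',v'}$ of $\Sigma$.

For each $\rho\in\Sigma^T$, define $\sigma$ letter by letter:
$$\sigma_t=\tau_{\rho_1\cdots\rho_{T-t},\ \sigma_1\cdots\sigma_{t-1}}(\rho_{T+1-t}).$$
Take the resulting $W$ rectangles $Q(\rho,\sigma)$.

For each $t$, the map $\rho\mapsto(\rho_1\cdots\rho_{T+1-t},\ \sigma_1\cdots\sigma_{t-1})$ is a bijection onto $\Sigma^{T+1-t}\times\Sigma^{t-1}$. This is clear for $t=1$, and passing from $t$ to $t+1$ composes it with the bijection $(u'i,v')\mapsto(u',v'\tau_{u',v'}(i))$. Hence the site $(u'i,v'j)$ is covered exactly when $\tau_{u',v'}(i)=j$. As $i$ and $j$ are low, this holds exactly when the site is in $Y$.

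(b) Suppose the first words $u,\tilde u$ of the two sites differ, say with $\beta(u)<\alpha(\tilde u)$. The rectangle contains a point whose first two coordinates are $\alpha(\tilde u)$ and $\beta(u)$. No $\rho$ satisfies $\alpha(\tilde u)\le\rho\le\beta(u)$. The case in which the second words differ is the same. □

**Proof of Theorem 7.1.** It suffices to give the stated number of answers, each contradicting the current hypothesis, and then exhibit a target consistent with them all.

Let $e=d$ in part (i) and $e=d-4$ in part (ii). Put $\gamma=k^{1/h}$ and $r=\lfloor h/10\rfloor$, and choose a prime $p$ between $\gamma^2$ and $2\gamma^2$. Hypotheses have size at most $\gamma k$. If $h_0$ is large enough, then $p\ge e$ and
$$D=\Theta(h^{e-1}),\qquad D\ge512\ln D,\qquad 32D\le\gamma\le k^{1/6},\qquad(2p)^{r+1}\le\gamma^{3(r+1)}\le k^{1/3}.$$
We shall take $J\le k$, so the construction of Lemma 7.3 fits in $[0,n-1]^e$.

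(i) Take $J=\lfloor k/(16p^r\ln D)\rfloor\ge1$, so that $k/2\le16\kappa\ln D\le k$. Then $p\kappa/2\ge\gamma^2k/(64\ln D)>\gamma k$. Lemma 7.4, with no forbidden lines, gives $q=\Omega(kD/\log^2D)$ answers consistent with a union of at most $k$ lines.

(ii) Let $F=\lfloor D/(512\ln D)\rfloor\ge1$, and let $T$ be the largest integer with $W=(2F)^T\le k^{1/2}$. Since $2F\le D\le k^{1/6}$, we have $T=\Omega(\log k/\log D)$. Take $J=\lfloor k/(Dp^rW)\rfloor\ge1$. Then
$$k/2\le D\kappa W\le k,\qquad\frac{4\gamma k}W\le8\gamma D\kappa<\frac{p\kappa}2.\tag{$**$}$$

Write points of the domain as $(x,y)$, where $x$ has $e$ coordinates and $y$ has four. A nonempty rectangle $B'\times B''$ *visits* the site $y$ if $y\in B''$.

Divide the $WF/2$ sites of each level into $F$ *batches*, according to the difference modulo $F$ of the last letters of $u$ and $v$. This gives $TF$ batches. Each has $W/2$ sites and contains no two rivals.

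The environment treats the batches in turn. For each site $y$ of the current batch it runs a copy of the strategy of Lemma 7.4. It forbids at $y$ all lines chosen earlier at rivals of $y$. These number at most $2F\cdot16\kappa\ln D\le D\kappa/16$, as required. A site is *unfinished* if its copy has given fewer than $q$ answers. While at least $W/4$ sites of the batch are unfinished, a hypothesis $H$ is answered as follows.

*Case 1: some rectangle $B'\times B''$ of $H$ visits two sites of the batch.* By Lemma 7.5(b), choose $z\in B''$ in no $Q(\rho,\sigma)$. Return $(x,z)$ as an NCE, for any $x\in B'$.

*Case 2: every rectangle of $H$ visits at most one site of the batch.* Some unfinished site $y$ is visited by at most $4\gamma k/W$ rectangles. By $(**)$, the section $\{x:(x,y)\in H\}$ has size less than $p\kappa/2$. Give this section to the copy at $y$. If it answers $x$, return $(x,y)$ with the same sign.

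When fewer than $W/4$ sites are unfinished, stop all copies of the batch, let them choose their lines, and pass to the next batch. Completing a batch takes at least $qW/4$ answers. So the environment can give
$$\lceil TFqW/4\rceil=\Omega\!\left(\frac{\log k}{\log D}\cdot\frac D{\log D}\cdot\frac k{\log D}\right)$$
answers, which is the bound claimed, since $D=\Theta(h^{d-5})$. After that many answers, it stops the running copies and lets them choose their lines. No lines are chosen at sites not yet reached.

It remains to exhibit the target. For a line $\ell$, the sites at which $\ell$ was chosen include no two rivals. Let $U_\ell$ be the union of $W$ rectangles that Lemma 7.5(a) gives for these sites, and put
$$C=\bigcup_\ell\ \ell\times U_\ell.$$
This is a union of $D\kappa W\le k$ rectangles. It contains no NCE from Case 1. Its section at any site $y$ is exactly the union of the lines chosen at $y$, so by Lemma 7.4 it agrees with every answer from Case 2. □

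## References

[AAABN] N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, J. Naor, "The online set cover problem", *SIAM J. Computing*, 39, 2009.

[Aa] D. Angluin, "Queries and concept learning", *Machine Learning*, 2, 1988.

[Ab] D. Angluin, "Negative results for equivalence queries", *Machine Learning*, 5, 1990.

[BK] A. Beimel, E. Kushilevitz, "Learning boxes in high dimension", *Algorithmica*, 22, 1998.

[BM] J. Bentley, H. Maurer, "Efficient worst-case data structures for range searching", *Acta Informatica*, 13, 1980.

[BGGM] N. Bshouty, P. Goldberg, S. Goldman, H. D. Mathias, "Exact learning of discretized geometric concepts", *SIAM J. Computing*, 28, 1998.

[CHP] T. Chan, S. Har-Peled, "On the number of incidences when avoiding an induced biclique in geometric settings", *Proc. SODA*, 2023; arXiv:2112.14829.

[C] B. Chazelle, "Lower bounds for orthogonal range searching: I. The reporting case", *J. ACM*, 37, 1990.

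[CH] Z. Chen, S. Homer, "The bounded injury priority method and the learnability of unions of rectangles", *Annals of Pure and Applied Logic*, 77, 1996.

[CKM] M. Csikós, A. Kupavskii, N. Mustafa, "Optimal bounds on the VC-dimension", arXiv:1807.07924, 2018.

[F] H. Faure, "Discrépance de suites associées à un système de numération (en dimension s)", *Acta Arithmetica*, 41, 1982.

[HLM] S. Hanneke, R. Livni, S. Moran, "Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games", *Proc. COLT*, 2021; arXiv:2102.01646.

[HKSS] L. Hellerstein, D. Kletenik, L. Sellie, R. Servedio, "Tight bounds on proper equivalence query learning of DNF", *Proc. COLT*, 2012; arXiv:1111.1124.

[L] N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm", *Machine Learning*, 2, 1988.

[LW] N. Littlestone, M. Warmuth, "The weighted majority algorithm", *Information and Computation*, 108, 1994.

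[MW] W. Maass, M. Warmuth, "Efficient learning with virtual threshold gates", *Information and Computation*, 141, 1998.

[MR] N. Mustafa, S. Ray, "ε-Mnets: hitting geometric set systems with subsets", *Discrete & Computational Geometry*, 57, 2017.

[PT] J. Pach, G. Tardos, "Tight lower bounds for the size of epsilon-nets", *J. Amer. Math. Soc.*, 26, 2013.
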